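# An integral test for the delay of conformal e-prediction after a late change

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the CUSUM procedure with threshold $c$ driven by one conformal e-predictor, and its mean delay after a late, uniformly distributed change between two IID regimes. Suppose that mixtures of the possible post-change distributions approach the pre-change distribution in Kullback–Leibler divergence. Then, for nondecreasing $D$, a predictor independent of $c$ can detect each of these changes with delay $O(D(\ln c))$ if and only if $\int^\infty dh/D(h)<\infty$. For a fair coin that acquires a bias of known size and unknown sign, tuning the predictor to $c$ restores a logarithmic delay, but the minimax constant is exactly twice that for a known sign.

## Contents

1. Introduction
2. Lower bound
3. Universal conformal e-predictor
4. Predictors tuned to the threshold
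5. Comparison with conformal martingales
6. Conclusion

References

A. Larger observation spaces

## 1 Introduction

Vovk [10] built two change detection procedures from conformal e-predictors, Roberts–Shiryaev and MUSUC. He bounded their asymptotic frequency of false alarms by $1/c$ and left their efficiency open. He also observed that their bets, unlike those of conformal martingales, cannot depend on the outcomes of earlier steps. This note determines what that restriction costs when the change comes late and the post-change distribution is unknown.

For a specified pre-change distribution $P$ and post-change distribution $Q$, Vovk, Nouretdinov, and Gammerman [12] showed that a conformal e-predictor can track the likelihood ratio. The classical benchmark for the delay is then $\ln c/\mathrm{KL}(Q\|P)$ [5]. The same authors point out [13, Section 7] that one cannot handle several $Q$ by averaging conformal e-pseudomartingales. This leaves open whether some other predictor can handle them.

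Outside conformal e-prediction, unknown $Q$ is treated by mixtures of e-detectors [7]. Bhattacharyya and Ramdas [1] attain the benchmark with restarted conformal martingales, and they also give examples of betting functions that lead to long delays. Our lower bounds differ from those examples in holding for every conformal e-predictor.

In Section 2 we show that no fixed predictor achieves the delay $O(\ln c)$, or even $O(\ln c\,\ln\ln c)$, for all members of a family whose mixtures approach $P$ in Kullback–Leibler divergence. Two post-change distributions can suffice. The obstruction is an integral test, and Section 3 shows that the test is exact. For example, one predictor has delay $o(\ln c\,(\ln\ln c)^{1.01})$ for every pair $P\ne Q$. In Section 4 the predictor may depend on $c$. For a symmetric two-sided change in a fair coin, the loss is then exactly a factor of 2. In an analogous example on a larger alphabet it grows linearly with the alphabet size (Appendix A). A single conformal martingale makes the loss in these examples arbitrarily small (Section 5).

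Throughout, the delay is averaged over the change-point, which tends to infinity before $c$ does. Procedures are compared at the same threshold, and so at the same guaranteed bound on false alarms. The Roberts–Shiryaev procedure is given no head start.

## 2 Lower bound

Let $\mathbf Z$ be a standard Borel space. A *conformal e-predictor* is a measurable map $f$ that sends each finite sequence $(z_1,\dots,z_n)$ in $\mathbf Z$ to nonnegative numbers $(\alpha_1,\dots,\alpha_n)$ with mean 1, in such a way that permuting the $z_i$ permutes the $\alpha_i$ accordingly. Let $\Sigma_n$ be the bag of the observations $Z_1,\dots,Z_n$. The last component $E_n$ of $f(Z_1,\dots,Z_n)$ is a function of $\Sigma_{n-1}$ and $Z_n$. We write $Pg:=\int g\,dP$ and, always, $h:=\ln c$.

We use the improved procedures of [10, Appendix A]. The *MUSUC procedure* (the conformal CUSUM e-procedure of [12]) raises alarms at the times
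$$\sigma_k:=\min\Bigl\{n>\sigma_{k-1}\Bigm|\max_{\sigma_{k-1}<m\le n}E_m\cdots E_n\ge c\Bigr\}.\tag{1}$$
The *Roberts–Shiryaev procedure* has $\sum_{i=m}^nE_m\cdots E_i$ in place of $E_m\cdots E_n$.

Under $\mathbb P_\nu$ the observations are independent, the first $\nu$ have distribution $P$, and the rest have distribution $Q$. Under $\bar{\mathbb P}_N$ the change-point $\nu$ is first drawn uniformly from $\{1,\dots,N\}$. The *delay* is $\tau:=\min\{\sigma_k\mid\sigma_k>\nu\}-\nu$. For MUSUC we take $\sigma_0:=0$. For Roberts–Shiryaev we take $\sigma_0:=\nu$, so that its statistic is empty at the change-point, although $f$ still sees all the data. All results apply to both procedures.

The *mean delay* is
$$d_c(f;P,Q):=\sup_T\,\limsup_{N\to\infty}\bar{\mathbb E}_N(\tau\wedge T).$$
Truncation discounts events that disappear as $N\to\infty$, such as a fair coin showing only heads before the change. A lower bound on $d_c$ is also a lower bound on $\limsup_{\nu\to\infty}\mathbb E_\nu\tau$.

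Call $D:[1,\infty)\to(0,\infty)$ *admissible* if it is nondecreasing and
$$\int_1^\infty\frac{dh}{D(h)}<\infty.$$
Let $\operatorname{conv}\mathcal Q$ be the set of finite mixtures of elements of $\mathcal Q$.

**Proposition 1.** *Suppose that*
$$\inf_{Q\in\operatorname{conv}\mathcal Q}\mathrm{KL}(Q\|P)=0.\tag{2}$$
*For every conformal e-predictor $f$ there are $Q\in\mathcal Q$ and an admissible $D$ such that $d_c(f;P,Q)\ge D(\ln c)$ for all sufficiently large $c$.*

For this $Q$, the delay is not $O(\tilde D(\ln c))$ for any nondecreasing $\tilde D$ with a divergent integral, such as $h\ln h$. Moreover, $d_c/\ln c\to\infty$, because $h/D(h)\le2\int_{h/2}^hdu/D(u)\to0$. The predictor may be designed with full knowledge of $P$ and $\mathcal Q$.

Condition (2) holds for a fair coin and the two coins with parameters $0.4$ and $0.6$. It also holds for $P=N(0,1)$ and $\mathcal Q=\{N(\mu,1)\mid\mu>0\}$.

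Informally, a large bag hardly notices a few post-change observations, so the predictor cannot tell which $Q$ it is facing. Unless it abstains from betting, it loses on average against some $Q$. It can then detect $Q$ only during exceptional stretches of time. To gain $h$ within every $D(h)$ steps, such stretches must occupy a fraction of order $h/D(h)$ of the time. These fractions must be summable over $h=2,4,8,\dots$.

We first relate the delay to
$$M_t:=\max_{1\le m\le n\le t}\sum_{i=m}^n\ln E_{\nu+i}.$$
For both procedures, $M_t\ge h$ implies $\tau\le t$. Conversely,
$$\mathbb P_\nu(\tau\le t)\le\mathbb P_\nu(M_t\ge h-2\ln h)+h^{-2},\qquad1\le t\le h^2.\tag{3}$$
For Roberts–Shiryaev, a sum of at most $h^2$ products that reaches $c$ has a term of at least $c/h^2$. For MUSUC, the product causing the alarm may start at some $m\le\nu$. But $E_m\cdots E_\nu$, $m=\nu,\dots,1$, is a nonnegative martingale with mean 1 [10, proof of Proposition 1]. By Ville's inequality [9], it reaches $h^2$ with probability at most $h^{-2}$. This proves (3).

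**Lemma 1.** *Let $Q\ll P$.*

*(a) The total variation distance between the laws of $\Sigma_{\nu+1}$ under $\mathbb P_\nu$ and under $\mathbb P_{\nu+1}$ tends to 0 as $\nu\to\infty$.*

*(b) Let $X_n$ be measurable functions of $(\Sigma_{n-1},Z_n)$ with values in a compact metric space. Every subsequential weak limit of the laws of $(X_{\nu+1},X_{\nu+2},\dots)$ under $\bar{\mathbb P}_N$, $N\to\infty$, is stationary.*

*Proof.* On symmetric events, the first law in (a) has density $\frac1{\nu+1}\sum_{i=1}^{\nu+1}\frac{dQ}{dP}(Z_i)$ with respect to the second. By the law of large numbers, its $L^1$ distance from 1 tends to 0.

The sequence $(X_{\nu+2},X_{\nu+3},\dots)$ is a function of $\Sigma_{\nu+1}$ and the later observations. Under both measures, those observations are IID with distribution $Q$ and independent of $\Sigma_{\nu+1}$. So the laws of this sequence under $\mathbb P_\nu$ and $\mathbb P_{\nu+1}$ differ by $o(1)$ in total variation. Averaging over $\nu$ gives (b). □

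Stationary sequences will be extended to all integer indices when needed. The next lemma is the source of the integral test. Its proof combines a covering argument, of the kind used for the maximal ergodic theorem, with mass transport [6, Chapter 8].

**Lemma 2.** *Let $(x_i)$ be stationary with values in $[-\infty,\infty)$ and $\mathbb Ex_0^+<\infty$. Put*
$$H_i:=\sup_{m\le i\le n}(x_m+\dots+x_n),\qquad w(u):=\mathbb E\Bigl(\frac{x_0^+}{H_0};\ u<H_0<\infty\Bigr),\quad u>0.$$
*Then $w$ is nonincreasing, $\int_0^\infty w(u)\,du\le\mathbb Ex_0^+$, and, for all $t$ and $u$,*
$$\mathbb P\Bigl(\max_{1\le m\le n\le t}(x_m+\dots+x_n)>u\Bigr)\le\mathbb P(H_0>u)+t\,w(u).\tag{4}$$

*Proof.* Monotonicity is clear, and the bound on the integral follows from Fubini's theorem.

Split $\{i\mid H_i>u\}$ into maximal intervals, called *runs*. Every interval with sum greater than $u$ lies inside a run. On the event in (4), therefore, either $H_1>u$ or a run starts at one of $2,\dots,t$. It suffices to show that a run starts at 0 with probability at most $w(u)$.

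The events that $[a,\infty)$ is a run, $a\in\mathbb Z$, are disjoint and equiprobable, hence null. So only finite runs matter. If $J$ is a finite run and $i\in J$, then $H_i\le\sum_{j\in J}x_j^+$. Thus $\sum_{i\in J}x_i^+/H_i\ge1$, and by stationarity
$$\begin{aligned}\mathbb P(\text{a run starts at }0)&\le\sum_{i\ge0}\mathbb E\Bigl(\frac{x_i^+}{H_i};\ i\text{ is in a finite run starting at }0\Bigr)\\&=\sum_{i\ge0}\mathbb E\Bigl(\frac{x_0^+}{H_0};\ 0\text{ is in a finite run starting at }-i\Bigr)\le w(u).\qquad\square\end{aligned}$$

*Proof of Proposition 1.* Choose a sequence of mixtures whose divergences from $P$ are finite and tend to 0. Replace $\mathcal Q$ by the countable set of their components, all of which are absolutely continuous with respect to $P$.

Pass to a subsequence of $N$ along which $(E_{\nu+i})_{i\ge1}$ converges in distribution in $[0,\infty]^{\mathbb N}$ for every post-change distribution $Q\in\mathcal Q\cup\{P\}$. By Lemma 1, the limits $(E_i^Q)$ are stationary. Let $\lambda_Q$ be the law of $E_1^Q$. By Fatou's lemma, $\lambda_P$ has mean at most 1.

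The law of $E_{\nu+1}$ is affine in $Q$. So for a mixture $\bar Q$ it converges to the corresponding mixture $\lambda_{\bar Q}$ of the $\lambda_Q$. Data processing and the weak lower semicontinuity of the divergence give
$$\mathrm{KL}(\lambda_{\bar Q}\|\lambda_P)\le\mathrm{KL}(\bar Q\|P).\tag{5}$$

We claim that, for some $Q\in\mathcal Q$, the sequence $x_i:=\ln E_i^Q$ satisfies $\mathbb Ex_0^+<\infty$ and $\mathbb P(H_0<\infty)>0$.

If $\lambda_P$ is concentrated at 1, then by (5) so are the $\lambda_Q$, and the claim is trivial. Otherwise $\int\sqrt x\,d\lambda_P<1$, since $\sqrt x<(1+x)/2$ for $x\ne1$. Choose $a>0$ with $\int(a+\sqrt x)\,d\lambda_P<1$. The variational inequality $\mu g\le\mathrm{KL}(\mu\|\lambda)+\ln\lambda(e^g)$ holds for all $g$ bounded below (by [2, Section 1.4] and monotone convergence). Together with (5), it gives
$$\int\ln(a+\sqrt x)\,d\lambda_{\bar Q}\le\mathrm{KL}(\bar Q\|P)+\ln\int(a+\sqrt x)\,d\lambda_P<0$$
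for a suitable $\bar Q$. The integral on the left is then negative for some component $Q$ of $\bar Q$. For this $Q$ we have $\mathbb Ex_0^+<\infty$ and $\mathbb Ex_0\in[-\infty,0)$.

By Birkhoff's theorem, the forward and backward averages of $(x_i)$ converge to the conditional expectation of $x_0$ given the invariant σ-algebra. This limit is negative with positive probability, and $H_0<\infty$ on that event. The claim follows.

Fix this $Q$ and put
$$\delta:=\tfrac14\mathbb P(H_0<\infty),\qquad t:=\Bigl\lfloor\frac{\delta}{w(h/2)+h^{-2}}\Bigr\rfloor\le h^2.$$
For large $h$ we have $t\ge1$, $h-2\ln h>h/2$, and $\mathbb P(H_0>h/2)+h^{-2}\le1-2\delta$. The $E_i^Q$ are finite, and the event on the right of (3) corresponds to a closed subset of $[0,\infty)^t$. By (3), (4), and the portmanteau theorem, along our subsequence,
$$\limsup\bar{\mathbb P}_N(\tau\le t)\le1-2\delta+t\,w(h/2)\le1-\delta.$$
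Hence
$$d_c(f;P,Q)\ge\delta(t+1)\ge\frac{\delta^2}{w(h/2)+h^{-2}}.$$
By Lemma 2, the last expression is an admissible function of $h$. □

## 3 Universal conformal e-predictor

For a measurable $L:\mathbf Z\to[0,\infty)$, let $f_L$ be the predictor
$$\alpha_i:=\frac{L(z_i)}{\frac1n\sum_{j=1}^nL(z_j)}\qquad(0/0:=1),$$
used for likelihood ratios in [12]. If $0<PL<\infty$, the law of large numbers shows that, for each fixed $i\ge1$,
$$E_{\nu+i}=(1+o(1))\,L(Z_{\nu+i})/PL\quad\text{in probability as }\nu\to\infty.\tag{6}$$

These predictors show that (2) cannot be weakened when all $Q\in\mathcal Q$ have finite divergence from $P$. Suppose that the infimum in (2) is $\gamma>0$. By Topsøe's theorem [8, Theorem 8], there is $Q^*\ll P$ with $\mathrm{KL}(Q\|P)\ge\mathrm{KL}(Q\|Q^*)+\gamma$ for all $Q\in\operatorname{conv}\mathcal Q$. So $L:=dQ^*/dP$ satisfies $Q\ln L\ge\gamma$ on $\mathcal Q$; it is a growth-optimal bet in the sense of [3]. By (6) and the elementary renewal theorem, $d_c(f_L;P,Q)\le(1+o(1))\ln c/\gamma$ for each $Q\in\mathcal Q$.

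The conclusion of Proposition 1 cannot be strengthened either, even when nothing is known about $P$ and $Q$.

**Proposition 2.** *For every admissible $D$ there is a conformal e-predictor $f$ such that, for all $P\ne Q$,*
$$d_c(f;P,Q)=o(D(\ln c))\qquad(c\to\infty).$$

The predictor tries countably many bets on a fixed timetable made of blocks of many lengths. Such sparse blocks are familiar from examples of slow convergence in the ergodic theorem [4]. Short blocks must be allowed to interrupt long ones, or the wait for a short block would be too long. On the other hand, losses on the interruptions could wipe out the gain from a faint change. We therefore let a block suspend those that are very much shorter than itself.

*Proof of Proposition 2.* Replacing $D(h)$ by $D(h)\wedge h^2$, we may assume $D(h)\le h^2$. Admissibility gives $\sum_i2^i/D(2^i)<\infty$. Choose powers of two $r(2^i)\ge2$, nondecreasing in $i$ and tending to infinity so slowly that $\sum_ir(2^i)^42^i/D(2^i)<\infty$. Starting from a power of two $h_1$, define
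$$r_k:=r(h_k),\qquad h_{k+1}:=r_kh_k,\qquad\ell_k:=r_k^2h_k,\qquad m_k:=\lceil D(h_k)/r_k^2\rceil,$$
$$\rho_k:=\ell_k/m_k,\qquad t_k:=(r_k+1)m_k.$$
Take $h_1$ so large that $\sum_kr_k^4h_k/D(h_k)\le1/2$. Then
$$\sum_k\rho_k\le\tfrac12,\qquad t_k\le3D(h_k)/r_k.\tag{7}$$
Choose integers $b(k)>k$ such that
$$t_k\sum_{i\ge b(k)}\rho_i\le e^{-\ell_k}.\tag{8}$$

Let $L_1,L_2,\dots$ list the functions $1+\kappa\mathbf 1_A$, where $\kappa\in(0,1]$ is rational and $A$ ranges over a countable algebra generating the σ-algebra of $\mathbf Z$.

For each $k$, cut $\{1,2,\dots\}$ into consecutive periods of length $m_k$. The last $\ell_k$ points of each period form a *block of level $k$*. Label these blocks cyclically by $1,\dots,r_k$. They cover at most $\rho_kN$ points of $\{1,\dots,N\}$, for every $N$. Each $n$ lies in finitely many blocks, as $m_k-\ell_k\to\infty$.

Level $k$ is *suspended* at $n$ if $n$ lies in a block of level at least $b(k)$. Among the blocks containing $n$, take the one of the lowest unsuspended level; the highest of their levels is never suspended. If its label is $j$, let $f$ coincide with $f_{L_j}$ on sequences of length $n$. If $n$ lies in no block, let $f$ output $(1,\dots,1)$. This defines a conformal e-predictor, and $E_n\in[1/2,2]$ for all $n$.

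Fix $P\ne Q$. Some $A$ in the algebra has $Q(A)>P(A)$. For a small enough rational $\kappa$, the function $L_j=1+\kappa\mathbf 1_A$ satisfies
$$\gamma:=Q\ln\frac{L_j}{PL_j}=Q(A)\ln(1+\kappa)-\ln(1+\kappa P(A))\in(0,1).$$

Let $k$ be such that $r_k\ge j$. Every window $(\nu,\nu+t_k]$ contains $r_k$ consecutive periods of level $k$, and hence a block $J$ of level $k$ with label $j$. By (8), the set of $\nu$ whose window meets a block of level at least $b(k)$ has upper density at most $e^{-\ell_k}$.

Consider any other $\nu$. Level $k$ is suspended nowhere in $J$, while the levels $i$ with $b(i)\le k$ are suspended throughout $J$. So $f$ uses $L_j$ on $J$, except possibly in blocks of levels $i<k$ with $b(i)>k$. Level $i$ covers at most $\rho_i\ell_k+\ell_i$ points of $J$. The fraction of exceptional points is therefore at most
$$\delta_k:=\sum_{i:\,b(i)>k}\rho_i+\frac1{\ell_k}\sum_{i<k}\ell_i.$$
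The first sum tends to 0 by dominated convergence. The second term is at most $2/r_{k-1}$, because $\ell_{i+1}\ge r_i\ell_i\ge2\ell_i$. Thus $\delta_k\to0$.

By (6), with probability tending to 1 as such $\nu$ tend to infinity,
$$\sum_{n\in J}\ln E_n\ge\sum_{n\in J}\ln\frac{L_j(Z_n)}{PL_j}-2\delta_k\ell_k-1.$$
The summands on the right are IID with mean $\gamma$ and lie in an interval of length less than 1. By Hoeffding's inequality, their sum is at least $\gamma\ell_k/2$ except with probability $e^{-\gamma^2\ell_k/2}$. For large $k$,
$$(\gamma/2-2\delta_k)\ell_k-1\ge\ell_k/r_k=h_{k+1}.$$
Hence, for all large $k$ and all $h\le h_{k+1}$,
$$\limsup_{N\to\infty}\bar{\mathbb P}_N(\tau>t_k)\le2e^{-\gamma^2\ell_k/2}.\tag{9}$$

Finally, let $h_k\le h<h_{k+1}$ with $k$ large. For every $T$,
$$\tau\wedge T\le t_k+\sum_{i\ge k:\ t_i<T}t_{i+1}\mathbf 1\{\tau>t_i\},$$
and the sum has finitely many terms. By (7), $t_{i+1}\le2h_{i+1}^2\le\ell_i^2$. So (7) and (9) give
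$$d_c(f;P,Q)\le\frac{3D(h)}{r_k}+2\sum_{i\ge k}\ell_i^2e^{-\gamma^2\ell_i/2}=o(D(h)).\qquad\square$$

## 4 Predictors tuned to the threshold

A predictor designed for one value of $c$ needs blocks of only one length, and can escape the integral test. We now compute the loss that remains in the simplest case.

Let $K$ be even, let $\mathbf Z:=\{\pm1,\dots,\pm K/2\}$, and let $P$ be uniform. Fix $\epsilon\in(0,1)$. For each vector of signs $s\in\{-1,1\}^{K/2}$ put
$$Q_s(\pm a):=(1\pm\epsilon s_a)/K,\qquad a=1,\dots,K/2.$$
All $Q_s$ have the same divergence from $P$,
$$I:=\tfrac{1+\epsilon}2\ln(1+\epsilon)+\tfrac{1-\epsilon}2\ln(1-\epsilon).$$
The *minimax delay* is
$$\Delta_c:=\inf_f\max_sd_c(f;P,Q_s).$$
For $K=2$, a fair coin acquires a bias of known size and unknown sign.

**Proposition 3.** *If $K=2$, then $\Delta_c=(2+o(1))\ln c/I$ as $c\to\infty$.*

The upper bound comes from betting on the two signs in turn. The lower bound says that no use of the bag improves on this. We need two lemmas, the first of which holds for every even $K$.

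**Lemma 3.** *Fix $A>0$ and $\eta\in(0,1)$, and put $t:=\lfloor Ah\rfloor$. For every $f$ and all large $c$ there is a random positive function $g$ on $\mathbf Z$, with $Pg=1$, that has the following property. For each $s$ there is a stationary sequence $(G_i^s)$, with $G_1^s$ distributed as $Q_s\ln g$, such that*
$$d_c(f;P,Q_s)\ge\mathbb E(\theta^s\wedge t)-o(h),$$
*where $\theta^s$ is the first $n$ for which $G_m^s+\dots+G_n^s\ge(1-\eta)h$ for some $m\in\{1,\dots,n\}$. The bound is uniform in $f$.*

*Proof.* By equivariance, $f(Z_1,\dots,Z_n)$ assigns the same number $u_n(z)$ to all occurrences of a symbol $z$. Put $u_n(z):=1$ if there are none. Then $u_n$ is a function of $\Sigma_n$, its mean under the empirical distribution is 1, and $E_n=u_n(Z_n)$.

Apply Lemma 1(b) to $X_n:=(u_n,Z_n)\in[0,\infty]^K\times\mathbf Z$, with one subsequence for all $s$. Denote the stationary limit for a given $s$ by $(u_i^*,Z_i^*)$. The empirical distributions tend to $P$, so $Pu_i^*=1$ and $u_i^*\le K$.

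Now apply Lemma 1(a) to the point mass at $z$. It shows that the conditional law of $\Sigma_{\nu+1}$ given $Z_{\nu+1}=z$ is within $o(1)$ of a law that depends on neither $z$ nor $s$. This has two consequences.

- The law of $u_1^*$ does not depend on $s$.
- The symbol $Z_1^*\sim Q_s$ is independent of $(u_1^*,u_2^*,Z_2^*,u_3^*,Z_3^*,\dots)$. Indeed, before the limit these variables are functions of $\Sigma_{\nu+1}$ and later observations.

By stationarity, the second property holds at every index. Put
$$g_i:=\frac{u_i^*+1/t}{1+1/t},\qquad g:=g_1,\qquad G_i^s:=Q_s\ln g_i.$$
Read in the order $i=t,\dots,1$, the variables $\ln g_i(Z_i^*)-G_i^s$ are martingale differences bounded by $\ln(K(t+1))$. By Doob's inequality, their sums over all subintervals of $[1,t]$ are at most $\eta h/2$, except with probability $O((\ln h)^2/h)$.

Also, $\ln u_i^*\le\ln g_i+1/t$, and $h-2\ln h-1-\eta h/2\ge(1-\eta)h$ for large $h$. So (3) and the portmanteau theorem give, along the subsequence,
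$$\liminf\bar{\mathbb P}_N(\tau>n)\ge\mathbb P(\theta^s>n)-o(1),$$
uniformly in $n<t$ and in $f$. Sum over $n=0,\dots,t-1$. □

**Lemma 4.** *Let $(y_i)$ be stationary with values in $[-1,1]$, and let $B\ge1$ and $t\ge2B$ be integers. Let $\theta$ be the first $n$ for which $y_m+\dots+y_n\ge B$ for some $m\in\{1,\dots,n\}$. Then*
$$(1+B/t)\,\mathbb E(\theta\wedge t)\ge B+(B-\tfrac12)(1-\mathbb Ey_1).$$

*Proof.* Let $C_0:=0$ and $C_n:=(C_{n-1}+y_n)^+$, so that $\theta$ is the first $n$ with $C_n\ge B$. Since $C_n-C_{n-1}=\max(y_n,-C_{n-1})$,
$$\theta\wedge t=C_{\theta\wedge t}+\sum_{n=1}^t\mathbf 1\{\theta\ge n\}\bigl(1-\max(y_n,-C_{n-1})\bigr).\tag{10}$$
The first term has expectation at least $B\,\mathbb P(\theta\le t)\ge B-(B/t)\,\mathbb E(\theta\wedge t)$.

Call an interval a *climb* if the sum of the $y_i$ over it is at least $B$. Let $C^{(k)}$ be the largest sum over an interval $(-k',0]$ with $0\le k'\le k$. Shifting the $n$th summand back by $k=n-1$ steps shows that the sum in (10) has the same expectation as
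$$S:=\sum_{k=0}^{t-1}\mathbf 1\{(-k,0]\text{ contains no climb}\}\bigl(1-\max(y_1,-C^{(k)})\bigr).$$
It remains to check that $S\ge(B-\frac12)(1-y_1)$.

A term whose indicator is 1 is at least $(1-y_1)/2$, and it equals $1-y_1$ if $C^{(k)}\ge1$. If all $t\ge2B$ indicators are 1, we are done.

Otherwise, let $a$ be the least $k$ whose indicator vanishes. Then $(-a,-b]$ is a climb for some $b\ge0$, and $a-b\ge B$. For $k<a$, the sum over $(-k,0]$ is at least $B-b-(a-k)$. So $C^{(k)}\ge1$ for at least $B-b-1$ values of $k<a$, and
$$S\ge(a+B-b-1)\frac{1-y_1}2\ge(2B-1)\frac{1-y_1}2.\qquad\square$$

*Proof of Proposition 3.* For the lower bound, apply Lemma 3 with $A>2/I$. Since $Pg=1$ and $P=(Q_1+Q_{-1})/2$, Jensen's inequality gives
$$Q_{\pm1}\ln g\le I,\qquad Q_1\ln g+Q_{-1}\ln g\le0.$$
It follows that
$$\max\Bigl(\frac{Q_1\ln g}I,-1\Bigr)+\max\Bigl(\frac{Q_{-1}\ln g}I,-1\Bigr)\le0,$$
because if one maximum equals $-1$, the other is at most 1. So for at least one $s$, the sequence $y_i:=\max(G_i^s/I,-1)\in[-1,1]$ has $\mathbb Ey_1\le0$.

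Take $B:=\lfloor(1-\eta)h/I\rfloor$ in Lemma 4. Then $\theta\le\theta^s$, and the two lemmas give
$$\max_sd_c(f;P,Q_s)\ge\frac{2B-1/2}{1+B/t}-o(h)$$
uniformly in $f$. Let $c\to\infty$, and then $A\to\infty$ and $\eta\to0$.

We prove the upper bound for every even $K$. Let $L_\pm(z):=1\pm\epsilon z$ for $|z|=1$ and $L_\pm(z):=1$ otherwise. Then $PL_\pm=1$, and the function whose sign is $s_1$ satisfies $Q_s\ln L=2I/K$. Use $f_{L_+}$ and $f_{L_-}$ on alternate blocks of length $\ell:=\lceil(1+\eta)Kh/(2I)\rceil$.

As $N\to\infty$, the number of post-change observations before the first complete block of the right sign becomes uniform on $\{0,\dots,2\ell-1\}$. Such blocks recur every $2\ell$ steps. Independently on each of them, $\sum\ln L(Z_n)>h+1$ with a probability that tends to 1 as $c\to\infty$. By (6), $d_c\le(2+o(1))\ell$. Since $\eta$ is arbitrary,
$$\Delta_c\le(K+o(1))\ln c/I.\qquad\square\tag{11}$$

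## 5 Comparison with conformal martingales

The CUSUM procedure for a positive conformal martingale $S_n$ is (1) with $S_n/S_{n-1}$ in place of $E_n$. Its asymptotic frequency of false alarms is also at most $1/c$ [11]. The next proposition shows that, in the examples of Section 4, a bounded memory of past p-values removes almost all of the loss. It is a conformal version of the window-limited CUSUM of Xie, Moustakides, and Xie [14], included for comparison.

**Proposition 4.** *In the setting of Section 4, for every even $K$ and every $\eta>0$ there is a conformal martingale, independent of $c$, whose CUSUM procedure has mean delay at most $(1+\eta)\ln c/I$ for all $s$ and all sufficiently large $c$.*

*Proof.* Let $U_n$ be independent uniform random numbers in $[0,1]$. The conformal p-values
$$p_n:=\frac{\#\{i\le n\mid Z_i>Z_n\}+U_n\,\#\{i\le n\mid Z_i=Z_n\}}n$$
are independent and uniform for any IID observations [11]. Cut $[0,1]$ into $K$ equal cells, labelled by the elements of $\mathbf Z$ in decreasing order, and let $Y_n$ be the label of the cell containing $p_n$.

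Let $\hat s_n$ be the maximum likelihood estimate of $s$ from $Y_{n-W},\dots,Y_{n-1}$, with a fixed rule for ties and for $n\le W$. Then $S_n/S_{n-1}:=KQ_{\hat s_n}(Y_n)$ defines a conformal martingale.

For fixed $T$, we have $Y_n=Z_n$ throughout $(\nu,\nu+T]$ with probability tending to 1 as $\nu\to\infty$. The increments of $\ln S_n$ are bounded. After the first $W$ post-change steps, they agree on this event with a stationary $W$-dependent sequence, whose mean tends to $I$ as $W\to\infty$.

Choose $W$ so that this mean exceeds $I/(1+\eta/2)$ for all $s$. Hoeffding's inequality, applied to each residue class modulo $W+1$, gives
$$\limsup_{N\to\infty}\bar{\mathbb P}_N(\tau>n)\le Ce^{-an}\qquad\text{for }n\ge(1+\eta/2)h/I,$$
with $C,a>0$ independent of $c$. Summing over $n$ completes the proof. □

Two remarks clarify the scope of the comparison.

- Both approaches use the same stopping rule and the same threshold. The difference is that the martingale knows which observations are recent, and the bag does not record this.
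- Our lower bounds concern a single predictor. For the coin, one can run two separate procedures with threshold $2c$, one for each sign, and obtain delay $(1+o(1))\ln c/I$. Propositions 1 and 3 show that their two predictors cannot be merged without loss, by averaging or in any other way.

## 6 Conclusion

Under condition (2), the integral test describes exactly which orders of mean delay a fixed conformal e-predictor can attain after a late change. With tuning, the loss for a symmetric two-sided change in a fair coin is a factor of 2.

We have not determined the exact constant for tuned predictors when $K>2$. We also do not know whether Proposition 2 holds for the worst late change-point rather than the average one, or whether a head start accumulated before the change can help the Roberts–Shiryaev procedure.

## A Larger observation spaces

The leading constant in Proposition 4 does not depend on the alphabet size $K$. For conformal e-predictors, even tuned ones, it grows linearly in $K$.

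**Proposition 5.** *In the setting of Section 4, for every fixed even $K$, as $c\to\infty$,*
$$\Bigl(\frac K4-o(1)\Bigr)\frac{\ln c}I\le\Delta_c\le(K+o(1))\frac{\ln c}I.$$

*Proof.* The upper bound is (11). For the lower bound, let $\operatorname{ave}_s$ denote the average over all sign vectors. We first show that every positive $g$ with $Pg=1$ satisfies
$$\operatorname{ave}_s(Q_s\ln g)^+\le\epsilon^2/K.\tag{12}$$

Put $v:=\sqrt g-1$ and $r:=P(v^2)=-2Pv$. We may assume $r>0$. Since $\ln g\le2v$,
$$Q_s\ln g\le2X_s-r\le\frac{(X_s^+)^2}r,\qquad\text{where }X_s:=\frac\epsilon K\sum_{a=1}^{K/2}s_a\bigl(v(a)-v(-a)\bigr).$$
By symmetry,
$$\operatorname{ave}_s(X_s^+)^2=\frac{\epsilon^2}{2K^2}\sum_a\bigl(v(a)-v(-a)\bigr)^2\le\frac{\epsilon^2r}K,$$
which proves (12).

Apply Lemma 3 with $A:=(1-\eta)K/\epsilon^2$. The event $\theta^s\le n$ implies $\sum_{i=1}^n(G_i^s)^+\ge(1-\eta)h$. By Markov's inequality and (12),
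$$\operatorname{ave}_s\mathbb P(\theta^s\le n)\le\frac n{Ah}\le\frac nt.$$
Hence $\operatorname{ave}_s\mathbb E(\theta^s\wedge t)\ge t/2$, and so
$$\Delta_c\ge\frac{(1-\eta)Kh}{2\epsilon^2}-o(h).$$
It remains to use Pinsker's inequality $I\ge\epsilon^2/2$ and let $\eta\to0$. □
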